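# Counting the Slow Variables of Wide Erf Networks: Kernels Suffice, and Order $n^2$ Bits Can Be Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermodynamic theories of feature learning replace the weights of a network trained on $n$ samples by a few $n\times n$ kernels. We ask whether this reduction is complete and whether it can be pushed further. We study fully connected erf networks of fixed depth and large width $N$, trained by Langevin dynamics in the mean-field scaling. We prove that the kernels are the only slow variables: given them, a Poincaré inequality holds with a constant independent of $N$. We then prove a nearly matching lower bound. With two or more hidden layers, there are explicit datasets and polynomially bounded hyperparameters for which the network has $2^{n^2/65}$ metastable states. They all fit the data, have distinct kernels, and survive for a time $e^N$. No polynomially bounded problem has more than $\exp O(n^2\log n)$ modes that slow at large width, and a network with one hidden layer has only its equilibrium. A variant of the construction breaks a weight-inversion symmetry at equilibrium, so that a kernel remains random at arbitrarily large width.

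## 1 Introduction

A macroscopic theory needs enough variables to distinguish the states in which a system can remain for a long time. Seroussi, Naveh and Ringel [1] proposed that for a wide network these variables are the second moments of activations and pre-activations. This leaves order $n^2$ numbers per layer, whatever the width. Their derivation is a physics argument about equilibrium fluctuations. They leave open its rigorous justification, the uniqueness of the resulting state, and the possibility of spontaneous symmetry breaking.

Order $n^2$ may look excessive, since the network sees only $n$ labels. Other theories, in their own regimes, use one scalar per layer [2, 3] or one variable per sample [4]. We show that no reduction of that size can label the long-lived states of a deep network in general. For fully connected erf networks of fixed depth in the mean-field scaling, and at large width $N$, we prove the following.

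1. **Kernels suffice.** Every observable that relaxes slowly is close to a function of the activation kernels of the hidden layers, the last one excepted. The time scale in this statement does not depend on $N$.
2. **Quadratically many bits can be needed.** With at least two hidden layers, the logarithm of the number of modes with lifetime $e^N$ can be $\Omega(n^2)$. It is $O(n^2\log n)$ whenever the data and hyperparameters are polynomially bounded.
3. **Kernels need not be deterministic.** For a symmetric variant of our dataset, the exact posterior splits into $2^{\Omega(n)}$ equally likely phases with different kernels.

Kernel descriptions of the infinite-width posterior were developed further in [5, 6, 7]. Yang et al. [5] prove uniqueness for linear models and expect it in most practical cases. Vaintrob and Hänni [7] allow the limit to be a mixture of states. Phase transitions appear in [8, 9, 10], and metastability was observed numerically in [11]. Width-uniform functional inequalities are known for convex mean-field energies, which correspond to one hidden layer [12, 13]; see [14] for the $N^{-1/2}$ output normalization. We know of no earlier width-uniform inequality modulo kernels for deep mean-field networks, and no earlier count of their long-lived states.

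Several of our tools are borrowed. Lemma 6 follows Ledoux [15] and Wang [12]. Lemma 8 is a two-scale argument in the spirit of [16]. Decompositions into well-mixing components, and their consequences for higher eigenvalues, appear in [17, 18]. Weight decay on consecutive linear maps is known to act as a nuclear norm [19]. It therefore favors low rank in deep networks [20], even over symmetric solutions [21]. The new ingredient in our lower bound is a dataset that prescribes the *marginal laws* of the hidden neurons and leaves the network to choose their *coupling*.

### 1.1 Problem Statement

Let $\phi=\mathrm{erf}$, let $(x_\mu,y_\mu)_{\mu\le n}$ be the training set with $x_\mu\in\mathbb R^d$, and let all $L-1$ hidden layers have width $N$:

$$
h^{(1)}=\frac{\sigma_1}{\sqrt d}W^{(1)}x,\qquad h^{(l)}=\frac{\sigma_l}{\sqrt N}W^{(l)}\phi(h^{(l-1)}),\qquad f=\frac{\sigma_L}{N}\,a\cdot\phi(h^{(L-1)}).
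$$

The weights $\theta=(W^{(1)},\dots,W^{(L-1)},a)$ follow gradient descent with weight decay and noise:

$$
d\theta=-\nabla\mathcal S\,dt+\sqrt2\,dB_t,\qquad \mathcal S=\frac12|\theta|^2+\frac N{2\kappa}\sum_\mu\big(f(x_\mu)-y_\mu\big)^2 .
$$

The equilibrium $\mathsf P\propto e^{-\mathcal S}$ is the posterior of [1] in the mean-field scaling, with noise variance $\kappa/N$. We have standardized the weights, which amounts to choosing a learning rate for each layer. We write $\langle\cdot\rangle$ for averages under $\mathsf P$, $\gamma$ for the standard Gaussian prior, and $|\cdot|$ for Euclidean and Frobenius norms.

The kernels, called post-kernels in [1] up to normalization, are

$$
[Q_l]_{\mu\nu}=\frac1N\sum_{j=1}^N\phi\big(h_j^{(l)}(x_\mu)\big)\,\phi\big(h_j^{(l)}(x_\nu)\big).
$$

A *problem* consists of the data and the hyperparameters $\sigma_l,\kappa$, none of which depends on $N$. It is *$B$-bounded*, for $B\ge2$, if $n$, $|x_\mu|$, $|y_\mu|$, $\sigma_l^{\pm1}$ and $\kappa^{\pm1}$ are all at most $B$.

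Let $M_N$ be the largest dimension of a linear space of observables $F$ on which

$$
\langle|\nabla F|^2\rangle\le e^{-N}\langle F^2\rangle .
$$

By the min-max principle, $M_N$ counts the modes of the dynamics whose relaxation time is at least $e^N$, including the constant mode.

## 2 Results

### 2.1 Kernels Are the Only Slow Variables

**Theorem 1.** *Fix $L\ge2$ and $B$. There are $C$ and $N_0$, depending only on $L$ and $B$, such that every $B$-bounded problem satisfies the following for $N\ge N_0$.*

*(a) For every observable $F$ of finite Dirichlet energy,*

$$
\big\langle \mathrm{Var}(F\mid Q_1,\dots,Q_{L-2})\big\rangle\le C\,\langle|\nabla F|^2\rangle .
$$

*(b) $\log M_N\le C_L\,n^2\log B$, where $C_L$ depends only on $L$. If $L=2$, then $M_N=1$.*

To see the dynamical meaning of (a), let $F_t(\theta)$ be the expected value of $F$ at time $t$ for a run started at $\theta$. The spectral theorem gives $\langle|\nabla F_t|^2\rangle\le \mathrm{Var}(F)/t$. Thus $F_t$ is within mean square distance $C\,\mathrm{Var}(F)/t$ of a function of the initial kernels. In this sense all other information is forgotten on a time scale independent of the width.

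### 2.2 A Quadratic Lower Bound

**Theorem 2.** *Fix $L\ge3$. There is $c_L$ such that, for all large $n$, some $n^{c_L}$-bounded problem with $n$ samples has the following property. There are at least $2^{n^2/65}$ matrices $Q_S$, any two of which differ by at least $8/n$ in some entry. For every $N\ge n^{c_L}$ there are corresponding disjoint sets of weights $\Omega_S$ such that:*

*(a) under $\mathsf P(\cdot\mid\Omega_S)$, all training residuals are at most $n^{-7}$ in absolute value, with probability at least $1-e^{-N}$;*

*(b) the dynamics started from $\mathsf P(\cdot\mid\Omega_S)$ keeps $Q_2$ entrywise within $n^{-7}$ of $Q_S$ throughout $0\le t\le e^N$, with probability at least $1-e^{-N}$;*

*(c) $M_N\ge 2^{n^2/65}$.*

Together, the two theorems give, for each $L\ge3$ and large $n$,

$$
\frac{n^2}{65}\ \le\ \sup_{n^{c_L}\text{-bounded problems}}\ \limsup_{N\to\infty}\ \log_2M_N\ \le\ C_L'\,n^2\log n .
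$$

A list of order parameters that tells these states apart must carry $n^2/65$ bits. If each is recorded with $O(\log n)$ bits, the list has $\Omega(n^2/\log n)$ entries. The states are not copies of one another under permutations or sign changes of neurons, since these operations preserve the kernels.

### 2.3 Spontaneous Symmetry Breaking at Equilibrium

**Theorem 3.** *Fix $L\ge3$. For all large $k$, some $n^{c_L}$-bounded problem with $n=4k+1$ samples has the following property for every $N\ge n^{c_L}$. Apart from mass $e^{-N}$, the posterior is divided equally among $2^{k-1}$ disjoint phases, which are exchanged by inverting columns of $W^{(1)}$. In each phase $Q_2$ is entrywise within $n^{-7}$ of a fixed matrix, and any two of these matrices differ by at least $1$ in some entry. Moreover, for some $\mu,\nu$, the variables*

$$
X_j=\phi\big(h^{(2)}_j(x_\mu)\big)\,\phi\big(h^{(2)}_j(x_\nu)\big)
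$$

*satisfy $\mathrm{Cov}(X_j,X_{j'})\ge 1/2$ for all $j\ne j'$.*

Large width alone therefore does not justify replacing a kernel by its posterior average. Pearson correlations between the pre-activations of different neurons, the diagnostic used in [1], cannot detect this failure. They vanish exactly, because negating the incoming and outgoing weights of one neuron preserves $\mathcal S$.

## 3 Discussion

For the networks considered here, the kernels proposed in [1] form a complete set of slow variables. In the worst case their number is optimal up to a logarithm. The change occurs at the second hidden layer.

With one hidden layer, neurons can move between wells one at a time. In our deep example, a second-layer neuron can adopt a new pattern only if the first layer supplies a new direction. Moving a fraction $t$ of the neurons then costs order $\sqrt t$ per neuron in weight decay and gains at most order $t$. This locks in about $n/8$ groups of neurons, each storing about $n/8$ bits.

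Our examples use designed data, polynomially small noise and suitably chosen prior variances. Their pre-activations are far from Gaussian. We make no claim about typical data, about which state a random initialization reaches, or about the solutions of the Gaussian equations of state in [1]. The constants $C$ and $N_0$ in Theorem 1 can be very large in $n$. The logarithmic gap, the dependence on depth, and the convolutional case remain open.

## 4 Methods

Here we construct the datasets and deduce Theorems 2 and 3 from a description of their landscape. That description is proved in Section S2, and Theorem 1 is proved in Section S1.

### 4.1 Datasets That Prescribe Marginals

Given $p_1,\dots,p_k\in[0,1]$, put $n=4k+1$, $d=k+1$ and $b=n$. Let $K$ be a large constant depending on $L$, and set

$$
\psi(u)=\int_0^ue^{-v^2}dv,\qquad \tau=\frac{\psi'(1)}{\psi(1)}<\frac12,\qquad \eta=n^{-K},\qquad \Lambda=\eta^{-20},\qquad R=2\sqrt{\Lambda/\pi}.
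$$

With $e_0,\dots,e_k$ the standard basis, the data are $x_0=e_0$, $y_0=\psi(1)$, and

$$
x_{iz}=ze_0+e_i/\eta,\qquad y_{iz}=p_i\,\psi(z+b)+(1-p_i)\,\psi(z-b),
$$

for $1\le i\le k$ and $z\in\{\pm b\pm1\}$. Put $R_2=R_L=1$ and $R_l=R$ for all other $l$. The hyperparameters are

$$
\kappa=\frac{\eta^4}{\Lambda},\qquad \sigma_1=\frac{\sqrt d}{\tau R\sqrt\Lambda},\qquad \sigma_l=\frac{R_{l-1}}{R\,R_l}\quad(2\le l\le L).
$$

A *type* $\zeta\in\{\pm1\}^k$ defines a pattern $H^\zeta\in\mathbb R^n$, equal to $1$ at $x_0$ and to $z+b\zeta_i$ at $x_{iz}$. Equip $\mathbb R^n$ with the pseudometric

$$
\varrho(H,H')=\min(1,|H-H'|,|H+H'|).
$$

For a law $\pi$ on types, let $D_\pi(\theta)$ be the Wasserstein-1 distance, for $\varrho$, between the law of $H^\zeta$ and the empirical law of the second-layer vectors $(h_j^{(2)}(x_\mu))_\mu$. Distinct patterns are at distance $1$, so between laws on types this distance is total variation. Finally, let

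$$
\mathcal N(\pi)=\mathrm{Tr}\sqrt{\mathrm{Cov}_\pi(\zeta)}\le k,\qquad \mathcal Z(\mathcal A)=\int_{\mathcal A}e^{-\frac N{2\kappa}\sum_\mu(f(x_\mu)-y_\mu)^2}d\gamma .
$$

**Proposition 4.** *Let $K$ and then $n$ be sufficiently large, and let $N\ge\Lambda$. Put $\delta=n^{-10}$ and $E_0=\tau+(L-2)/2$. There is a function $E(\theta)\ge0$ with these properties.*

*(a) $\mathcal Z(E\ge E_*)\le \exp[-N\Lambda(E_*-\eta^2)]$ for $0\le E_*\le E_0+1$.*

*(b) If $E(\theta)\le E_0+n^2\eta$, then all training residuals are at most $\delta$ in absolute value, and some law $\hat\pi$ on types satisfies*

$$
\max_i|\hat\pi(\zeta_i=1)-p_i|\le\delta,\qquad D_{\hat\pi}(\theta)\le\delta,\qquad E(\theta)\ge E_0+\tau\eta b\,(\mathcal N(\hat\pi)-\delta).
$$

*(c) If $\pi$ has at most $k$ atoms and $\pi(\zeta_i=1)=p_i$ for all $i$, then*

$$
\mathcal Z(D_\pi\le\delta)\ge\exp\big[-N\Lambda\big(E_0+\tau\eta b\,(\mathcal N(\pi)+\delta)\big)\big].
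$$

We use the proposition in the following form. Take $\pi$ as in (c), and let $\mathcal A$ be a set of weights. Suppose that $\mathcal N(\hat\pi)\ge\mathcal N(\pi)+n^{-6}$ for every $\theta\in\mathcal A$ to which (b) applies. Then $E\ge E_0+\tau\eta b(\mathcal N(\pi)+n^{-6}-\delta)$ on all of $\mathcal A$, since this threshold is below $E_0+n^2\eta$. Parts (a) and (c) give

$$
\frac{\mathsf P(\mathcal A)}{\mathsf P(D_\pi\le\delta)}\le \exp\big[-N\Lambda\big(\tau\eta b(n^{-6}-2\delta)-\eta^2\big)\big]\le e^{-5N}.\tag{1}
$$

We also need to read the coupling off the kernel. Let $Q_\pi=\mathbb E_\pi[\phi(H^\zeta)\phi(H^\zeta)^{\mathsf T}]$. Each entry of $\phi(H)\phi(H)^{\mathsf T}$ is $3$-Lipschitz for $\varrho$, so

$$
\max_{\mu,\nu}\big|[Q_2-Q_\pi]_{\mu\nu}\big|\le3D_\pi .\tag{2}
$$

At $x_{i,b-1}$ the activation $\phi(H^\zeta)$ takes two values according to $\zeta_i$, and they differ by $\Delta=\phi(2b-1)+\phi(1)>1.8$. For fixed marginals, the entry of $Q_\pi$ at $(x_{i,b-1},x_{i',b-1})$ is therefore

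$$
\text{const}+\Delta^2\,\pi(\zeta_i=\zeta_{i'}=1).\tag{3}
$$

### 4.2 Barriers Between Couplings

Let $k=2r$ with $r$ even. Take $p_i=1/r$ for $i\le r$ and $p_i=1/2$ for $i>r$, and write $\xi=(1+\zeta)/2\in\{0,1\}^{2r}$.

Let $S\in\{0,1\}^{r\times r}$ have all column sums equal to $r/2$. Its $j$th *atom* is the $j$th basis vector of $\mathbb R^r$ followed by the $j$th row of $S$. The uniform law $\pi_S$ on these $r$ atoms has the prescribed marginals.

**Lemma 5.** *Let $r$ be large. Suppose that the marginals of $\hat\pi$ are within $r^{-10}$ of the $p_i$, and that $t=\mathrm{TV}(\hat\pi,\pi_S)$ lies in $[r^{-8}/2,\,3r^{-8}]$. Then $\mathcal N(\hat\pi)\ge\mathcal N(\pi_S)+r^{-6}$.*

*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the covariances of $\xi$ under $\pi_S$ and $\hat\pi$. Their entries differ by at most $3t$, so $\|\hat\Sigma-\Sigma\|_{\rm op}\le6rt$.

The rank of $\Sigma$ is at most $r-1$, and its first diagonal block is $r^{-1}(I-\mathbf 1\mathbf 1^{\mathsf T}/r)$. By interlacing, it has exactly $r-1$ nonzero eigenvalues, all at least $1/r$. By Weyl's inequality, the top $r-1$ eigenvalues of $\hat\Sigma$ contribute at least $\mathrm{Tr}\sqrt\Sigma-6r^{5/2}t$ to $\mathrm{Tr}\sqrt{\hat\Sigma}$.

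We now bound the $r$th eigenvalue from below. The $j$th atom has $\hat\pi$-mass at most $\hat\pi(\xi_j=1)\le1/r+r^{-10}$. The mass outside the atoms is therefore between $t/2$ and $t$. The integer-valued affine functions

$$
\sum_{j\le r}\xi_j-1,\qquad \xi_{r+i}-\sum_{j\le r}S_{ji}\xi_j\quad(i\le r)
$$

vanish simultaneously on $\{0,1\}^{2r}$ exactly at the atoms. One of them is thus nonzero with probability at least $t/(2(r+1))$, and zero with probability at least $1/2$. Its variance is at least $t/(4(r+1))$. Normalizing its coefficient vector gives a unit vector $w\in\ker\Sigma$ with $w^{\mathsf T}\hat\Sigma w\ge t/(4(r+1)^2)$.

Let $v=\alpha u+\beta w$, where $u$ is a unit vector in the range of $\Sigma$ and $\alpha^2+\beta^2=1$. The cross term in $v^{\mathsf T}\hat\Sigma v$ has size at most $12rt|\alpha\beta|\le\alpha^2/(2r)+72r^3t^2\beta^2$. Hence

$$
v^{\mathsf T}\hat\Sigma v\ge\alpha^2\Big(\frac1{2r}-6rt\Big)+\beta^2\Big(\frac t{4(r+1)^2}-72r^3t^2\Big)\ge\frac t{5r^2}.
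$$

These $v$ fill the unit sphere of an $r$-dimensional space, so the $r$th eigenvalue is at least $t/(5r^2)$. It follows that

$$
\mathrm{Tr}\sqrt{\hat\Sigma}-\mathrm{Tr}\sqrt\Sigma\ge\frac{\sqrt t}{3r}-6r^{5/2}t\ge r^{-6}.
$$

Passing from $\xi$ to $\zeta$ doubles the left side. ∎

### 4.3 Proof of Theorem 2

Samples $(x,y)=(0,0)$ do not change the action. By padding with at most $15$ of them, it suffices to treat $n=8r+1$ with $r$ even; the estimates below leave room for this. The number of matrices $S$ is

$$
\binom r{r/2}^r=2^{r^2-O(r\log r)}\ge2^{n^2/65}.
$$

Put $Q_S=Q_{\pi_S}$ and $D_S=D_{\pi_S}$. Since $\pi_S(\zeta_j=\zeta_{r+i}=1)=S_{ji}/r$, Eq. (3) separates the $Q_S$ by at least $1/r$.

Let $t_0=r^{-8}$ and $\Omega_S=\{D_S\le t_0\}$. Applying (1) to $\mathcal A=\{E>E_0+n^2\eta\}$ and using Proposition 4(b) proves (a).

On the shell $\mathcal A_S=\{t_0\le D_S\le2t_0\}$, every $\hat\pi$ from Proposition 4(b) satisfies the hypotheses of Lemma 5, by the triangle inequality. So (1) gives $\mathsf P(\mathcal A_S)\le e^{-5N}\mathsf P(\Omega_S)$. Define

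$$
F_S=\min\big(1,(2-D_S/t_0)_+\big).
$$

Its gradient vanishes outside $\mathcal A_S$ and is at most $N^{C}(1+|\theta|)$. There are at most $LN^2$ weights. The region $|\theta|^2>N^3\Lambda$ therefore contributes at most $e^{-N^2\Lambda}$ to $\int|\nabla F_S|^2d\gamma$, whereas $\mathcal Z(\Omega_S)\ge e^{-N\Lambda(E_0+1)}$. Elsewhere the gradient is polynomial in $N$. Consequently

$$
\langle|\nabla F_S|^2\rangle\le e^{-4N}\,\mathsf P(\Omega_S)\le e^{-4N}\langle F_S^2\rangle .
$$

Distinct laws $\pi_S$ are at distance at least $1/r>4t_0$, so the $F_S$ have disjoint supports. Their span proves (c).

For the stationary process, the Lyons–Zheng decomposition [22, §5.7] and Doob's inequality give

$$
\mathbb E\sup_{t\le T}|F(\theta_t)-F(\theta_0)|^2\le C\,T\,\langle|\nabla F|^2\rangle
$$

with an absolute constant $C$. Apply this to $F_S$ with $T=e^N$ and condition on $\theta_0\in\Omega_S$. The probability of reaching $\{D_S\ge2t_0\}$ is at most $Ce^{-3N}$. Eq. (2) now proves (b). ∎

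### 4.4 Proof of Theorem 3

Take every $p_i=1/2$. For $\omega\in\{\pm1\}^k$ with $\omega_1=1$, let $\pi_\omega$ be uniform on $\{\omega,-\omega\}$, so that $\mathcal N(\pi_\omega)=\sqrt k$. The phases are the disjoint sets $\{D_{\pi_\omega}\le t_0\}$, where $t_0=k^{-8}$.

Suppose that $\theta$ lies in no phase and that Proposition 4(b) applies to it. Choose $\omega_i$ to be the sign of $\mathbb E_{\hat\pi}\zeta_1\zeta_i$, breaking ties arbitrarily. Then

$$
t_0-\delta\le\mathrm{TV}(\hat\pi,\pi_\omega)\le\hat\pi(\zeta\ne\zeta_1\omega)+\delta .
$$

By a union bound, some $i$ has $1-|\mathbb E_{\hat\pi}\zeta_1\zeta_i|\ge t_0/k$. All means are at most $2\delta$ in absolute value. Interlacing with the $(1,i)$ block shows that the top two eigenvalues of $\mathrm{Cov}_{\hat\pi}$ satisfy $\lambda_1\ge1/2$ and $\lambda_2\ge t_0/(2k)$. Hence

$$
\mathcal N(\hat\pi)^2\ge k(1-4\delta^2)+2\sqrt{\lambda_1\lambda_2},
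$$

which gives $\mathcal N(\hat\pi)\ge\sqrt k+k^{-6}$. By (1), the mass outside the phases is at most $e^{-5N}$.

Inverting column $i\ge1$ of $W^{(1)}$ has the same effect as replacing $x_{iz}$ by $-x_{i,-z}$. The network is odd and $y_{i,-z}=-y_{iz}$, so $\mathcal S$ is unchanged. On second-layer vectors this operation is an isometry that flips $\zeta_i$. These inversions permute the phases transitively, so the phases have equal mass.

The kernel statements follow from (2) and (3), because $\pi_\omega(\zeta_1=\zeta_i=1)$ is $1/2$ or $0$ according to $\omega_i$. For $i=2$, each value occurs in half of the phases. The corresponding entry $N^{-1}\sum_jX_j$ of $Q_2$ thus has variance at least $0.6$. Neurons are exchangeable and $|X_j|\le1$, so $\mathrm{Cov}(X_j,X_{j'})\ge0.6-1/N$. ∎

# Supplementary Information

## S1 Derivation of Theorem 1

We compare $\mathsf P$ with a mixture of measures in which each layer feels a convex function of its own kernel.

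Let $\mathcal M$ be the convex set of positive semidefinite $n\times n$ matrices with diagonal at most $1$. Its dimension is $n_*=n(n+1)/2$, and $|Q|\le n$ on it. Call a function $\Psi$ on $\mathcal M$ *$A$-regular*, for $A\ge1$, if it is convex and its derivatives of orders $1$ to $4$ are bounded by $A$. In this section $C$ may depend on $A$, $B$ and $L$ but not on $N$, and $N$ is sufficiently large.

### S1.1 A Single Layer

The pre-activations of layer $l$ on the training set form a matrix $H=W\Phi$ with rows $H_j\in\mathbb R^n$. For $l=1$, the columns of $\Phi$ are $\sigma_1x_\mu/\sqrt d$. For $l\ge2$ they are $\sigma_l\phi(h^{(l-1)}(x_\mu))/\sqrt N$, so that $\Phi^{\mathsf T}\Phi=\sigma_l^2Q_{l-1}$. In both cases $|\Phi|\le B^3$.

For an $A$-regular $\Psi$, put

$$
T(h)=\phi(h)\phi(h)^{\mathsf T},\qquad Q(H)=\frac1N\sum_jT(H_j),\qquad \mathcal G(H)=N\Psi(Q(H)),
$$

and let $\nu(dW\mid\Phi)\propto e^{-\mathcal G(W\Phi)}\gamma(dW)$. The chain rule gives $|\nabla_{H_j}\mathcal G|\le3\sqrt nA$ and $\|\nabla^2\mathcal G\|_{\rm op}\le C$.

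**Lemma 6.** *For every $\Phi$ with $|\Phi|\le B^3$, the measure $\nu$ has Poincaré constant at most $C$. The law of each row has density at most $C$ with respect to $\gamma$.*

*Proof.* Changing one row changes $\mathcal G$ by at most $2nA$. This gives the density bound. By the bounded perturbation principle, it also gives each row a spectral gap $\rho=e^{-2nA}$ conditionally on the other rows.

A measure $e^{-U}$ has gap at least $\rho$ if and only if

$$
\mathbb E\big[|\nabla^2F|^2+\nabla F\cdot\nabla^2U\,\nabla F\big]\ge\rho\,\mathbb E|\nabla F|^2
$$

for all smooth $F$ [23, Prop. 4.8.3]. Applied row by row, this shows that the diagonal blocks contribute at least $\rho\,\mathbb E_\nu|\nabla F|^2$ to the left side for $\nu$.

The off-diagonal blocks of $\nabla^2U$ are $N^{-1}J_j^{\mathsf T}\nabla^2\Psi\,J_{j'}$, where $J_j$ is the bounded Jacobian of $T(H_j)$ with respect to row $j$ of $W$. With the terms $j=j'$ included, these blocks form a positive semidefinite matrix. The off-diagonal part is therefore at least $-C/N$, and the gap is at least $\rho/2$. ∎

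Integrating out a layer $l\ge2$ gives a function of the preceding kernel:

$$
e^{-N\Gamma(Q)}=\mathbb E\,e^{-\mathcal G(H)},\qquad H_j\ \text{independent centered Gaussian with covariance }\sigma_l^2Q .
$$

**Lemma 7.** *On $\mathcal M$ we have $|\nabla\Gamma|\le A'$ and $-C\le\nabla^2\Gamma\le A'$, where $A'=(AB)^c$ and $c$ is an absolute constant.*

*Proof.* For a symmetric matrix $\dot Q$ of norm $1$, let

$$
\mathcal K=\frac{\sigma_l^2}2\sum_{j,\mu,\nu}\dot Q_{\mu\nu}\,\partial_{H_{j\mu}}\partial_{H_{j\nu}},\qquad Y=e^{\mathcal G}\mathcal Ke^{-\mathcal G}.
$$

Differentiating a Gaussian expectation in the direction $\dot Q$ inserts $\mathcal K$. Doing so once and twice gives

$$
-N\Gamma'=\mathbb E_\nu Y,\qquad -N\Gamma''=\mathrm{Var}_\nu Y+\mathbb E_\nu\Big[\mathcal KY-\sigma_l^2\sum_j\nabla_{H_j}Y\cdot\dot Q\,\nabla_{H_j}\mathcal G\Big],
$$

where $\nu$ uses $\Phi=\sigma_lQ^{1/2}$. These formulas extend continuously to the boundary of $\mathcal M$.

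We can write $Y=\sum_j\upsilon(H_j,Q(H))$, where $\upsilon$ is a polynomial in $\nabla T$, $\nabla^2T$, $\nabla\Psi$ and $N^{-1}\nabla^2\Psi$. So $\upsilon$ and its first two derivatives are bounded by a fixed power of $AB$. Each derivative of $Q(H)$ in $H_j$ carries a factor $1/N$. It follows that $|Y|/N$, $|\nabla_{H_j}Y|$ and $|\nabla^2_{H_j}Y|$ are bounded by a fixed power of $AB$.

The bracket is thus at most $A'N$ in absolute value. Lemma 6 gives $0\le\mathrm{Var}_\nu Y\le CN$. ∎

### S1.2 Coupling the Layers

Given the hidden layers, the readout has law $\nu_L\propto e^{-\mathcal G_L}\gamma(da)$, where

$$
\mathcal G_L=\frac1{2\kappa}\big|\Phi^{\mathsf T}a-\sqrt Ny\big|^2
$$

and $\Phi$ is defined as above with $l=L$. This law is Gaussian with covariance at most $I$, and $\mathbb E|a|^2\le CN$.

**Lemma 8.** *Draw the hidden layers successively from measures $\nu_l$ defined by $A$-regular functions, and then draw $a$ from $\nu_L$. The joint law has Poincaré constant at most $C$.*

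*Proof.* We use downward induction on $l$ for the law $P_l$ of layers $l,\dots,L$ given the lower layers. The case $l=L$ is Gaussian. For $l<L$, put $\bar F=\mathbb E_{P_{l+1}}F$, so that

$$
\mathrm{Var}_{P_l}F=\mathbb E_{\nu_l}\mathrm{Var}_{P_{l+1}}F+\mathrm{Var}_{\nu_l}\bar F .
$$

Let a dot denote the derivative in a unit direction of $W^{(l)}$. Then

$$
\dot{\bar F}=\mathbb E\dot F-\mathrm{Cov}\Big(F,\ \sum_{m>l}\big(\dot{\mathcal G}_m-\mathbb E_{\nu_m}\dot{\mathcal G}_m\big)\Big).
$$

We show that the sum has second moment at most $C$.

For a hidden layer $m$, we have $\dot{\mathcal G}_m=\nabla\mathcal G_m\cdot W\dot\Phi_m$ with $W=W^{(m)}$. Its gradient in $W$ has norm at most $C|W\dot\Phi_m|+C\sqrt N|\dot\Phi_m|$. The density bound in Lemma 6 gives $\mathbb E_{\nu_m}|W\dot\Phi_m|^2\le CN|\dot\Phi_m|^2$. Together with the Poincaré inequality for $\nu_m$, this yields

$$
\mathrm{Var}_{\nu_m}\dot{\mathcal G}_m\le CN|\dot\Phi_m|^2,\qquad \mathbb E_{\nu_m}|\dot\Phi_{m+1}|^2\le C|\dot\Phi_m|^2 .
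$$

The variance bound also holds for $m=L$, because $|\nabla_a\dot{\mathcal G}_L|\le C|\dot\Phi_L|(|a|+\sqrt N)$. Since $|\dot\Phi_{l+1}|^2\le C/N$, the second moment is bounded as claimed.

Therefore $|\nabla_{W^{(l)}}\bar F|^2\le2\,\mathbb E|\nabla_{W^{(l)}}F|^2+C\,\mathrm{Var}_{P_{l+1}}F$. Lemma 6 and the induction hypothesis complete the step. ∎

### S1.3 The Mixture

Fix $\varepsilon\in[N^{-1/2},1]$ and a maximal $\varepsilon$-separated subset of $\mathcal M$. It has at most $(3n/\varepsilon)^{n_*}$ points. For $\Gamma$ as in Lemma 7 and each such point $Z$, define

$$
\Psi_Z(Q)=\Gamma(Z)+\nabla\Gamma(Z)\cdot(Q-Z)+A'|Q-Z|^2 .
$$

This function is $5nA'$-regular. By Lemma 7, $\Psi_Z-\Gamma\ge|Q-Z|^2/2$ everywhere, and $\Psi_Z-\Gamma\le\min(3A'\varepsilon,C\varepsilon^2)$ when $|Q-Z|\le\varepsilon$. At most $(2j+1)^{n_*}$ of the points lie within distance $j\varepsilon$ of any $Q$. Since $N\varepsilon^2\ge1$, we get

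$$
e^{-N\min(3A'\varepsilon,\,C\varepsilon^2)}\le e^{N\Gamma(Q)}\sum_Ze^{-N\Psi_Z(Q)}\le C.\tag{4}
$$

Now integrate out the readout in $\mathsf P$. Up to a determinant bounded above and below independently of $N$, this leaves the weight $e^{-N\Psi(Q_{L-1})}$, with the $B^c$-regular function

$$
\Psi(Q)=\tfrac12\,y^{\mathsf T}(\sigma_L^2Q+\kappa I)^{-1}y .
$$

Normalizing layer $L-1$ leaves a factor $e^{-N\Gamma(Q_{L-2})}$. Replace it by the sum in (4). In each term, normalize layer $L-2$ and repeat. The normalizer of the first layer is a constant, so there are $L-2$ replacements.

The result is a mixture $\tilde{\mathsf P}=\sum_\alpha w_\alpha\mathsf P_\alpha$ of at most $(3n/\varepsilon)^{(L-2)n_*}$ laws to which Lemma 8 applies. All regularity constants are at most some $A_*$, a power of $B$ depending only on $L$. The last hidden layer and the readout have the same conditional laws in every component. Hence each ratio $d\mathsf P_\alpha/d\tilde{\mathsf P}$ is a function of $Q_1,\dots,Q_{L-2}$. Let $\mathcal V$ be the span of these ratios.

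For $G=\sum_\alpha w_\alpha\,(d\mathsf P_\alpha/d\tilde{\mathsf P})\,\mathbb E_{\mathsf P_\alpha}F$, Jensen's inequality and Lemma 8 give

$$
\mathbb E_{\tilde{\mathsf P}}(F-G)^2\le\sum_\alpha w_\alpha\mathrm{Var}_{\mathsf P_\alpha}F\le C\,\mathbb E_{\tilde{\mathsf P}}|\nabla F|^2 .
$$

Using (4) to return to $\mathsf P$, we obtain

$$
\min_{G\in\mathcal V}\langle(F-G)^2\rangle\le Ce^{N\min(3LA_*\varepsilon,\,C\varepsilon^2)}\langle|\nabla F|^2\rangle .
$$

The choice $\varepsilon=N^{-1/2}$ proves (a). For $\varepsilon=1/(6LA_*)$, every $F$ orthogonal to $\mathcal V$ satisfies $\langle F^2\rangle\le Ce^{N/2}\langle|\nabla F|^2\rangle$. Hence $M_N\le\dim\mathcal V$ for large $N$, which proves (b). ∎

## S2 Derivation of Proposition 4

In this section $C,c>0$ depend only on $L$. A quantity is *negligible* if its size is at most $n^C\eta^c$, and $\approx$ means equality up to a negligible error in the relevant norm. We choose $K$ so that all negligible quantities below are at most $\delta$. We then take $n$ large, so that errors of size $e^{-cn^2}$ are also negligible.

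### S2.1 The Energy and the Proof of (a)

Give each hidden layer the inner product $(u,v)=N^{-1}\sum_ju_jv_j$. We write $\|\cdot\|$ for its norm and for the associated Hilbert–Schmidt norms, $\|\cdot\|_*$ for the nuclear norm, and a bar for an average over neurons.

Put $g_l=R_lh^{(l)}$, $g_L=f$ and $\psi_l(u)=R_l\psi(u/R_l)$. With our hyperparameters the network becomes

$$
g_1=V_1x/\tau,\qquad g_l=V_l\,\psi_{l-1}(g_{l-1}),
$$

where $V_1=W^{(1)}/\sqrt\Lambda$, $V_l=W^{(l)}/\sqrt{N\Lambda}$ for $2\le l<L$, and $V_L=(a,\cdot)/\sqrt\Lambda$. These operators satisfy $|\theta|^2=N\Lambda\sum_l\|V_l\|^2$.

To define $E$, replace each $V_l$ with $2\le l<L$ by its composition with an orthogonal projection. The projection is onto the span of the vectors $\psi_{l-1}(g_{l-1}(x))$, where $x$ ranges over the training inputs and the $k$ inputs $e_i/\eta$. This changes nothing on those inputs. With these operators, set

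$$
E=\frac12\sum_{l=1}^L\|V_l\|^2+\frac1{2\eta^4}\sum_\mu\big(f(x_\mu)-y_\mu\big)^2 .
$$

Under $\gamma$, and given the lower layers, $N\Lambda\|V_l\|^2$ is chi-squared with at most $2nN$ degrees of freedom. On $\{E\ge E_*\}$ the integrand of $\mathcal Z$ is at most $\exp[-N(\Lambda-1)(E_*-\frac12\sum_l\|V_l\|^2)]$. The chi-squared moment generating function gives

$$
\mathcal Z(E\ge E_*)\le e^{-N(\Lambda-1)E_*}\Lambda^{LnN}.
$$

This proves (a), since $E_*+Ln\log\Lambda\le\Lambda\eta^2$.

### S2.2 Structure of Low-Energy States and the Proof of (b)

Assume $E\le E_0+n^2\eta$. Then all residuals are at most $C\eta^2$ in absolute value. Write

$$
q=L-2,\qquad u=g_1(e_0),\qquad v_i=g_1(e_i/\eta),\qquad h_0=g_2(e_0),\qquad h_i=g_2(e_i/\eta).
$$

**Step 1: an energy inequality.** Since $|\psi_1(w)|\le|w|$, the map with columns $\tau\psi_1(u)$ and $\tau\eta\psi_1(v_i)$ has Hilbert–Schmidt norm at most $\|V_1\|$. Let $\Pi$ be the projection orthogonal to $h_0$. Then

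$$
\tfrac12\big(\|V_1\|^2+\|V_2\|^2\big)\ge\tau\|(h_0,\eta h_1,\dots,\eta h_k)\|_*\ge\tau\|h_0\|+\tau\eta\,\|\Pi(h_1,\dots,h_k)\|_* .
$$

The second inequality holds because deleting off-diagonal blocks does not increase the nuclear norm.

For the upper layers, $|f(x_0)|\le\|\psi(h_0)\|\prod_{l\ge3}\|V_l\|$. The arithmetic-geometric mean inequality and the residual bound give

$$
\tfrac12\sum_{l\ge3}\|V_l\|^2\ge\frac q2\Big(\frac{\psi(1)}{\|\psi(h_0)\|}\Big)^{2/q}-C\eta^2 .
$$

The function $w\mapsto\psi(\sqrt w)^2$ has derivative $e^{-w}\psi(\sqrt w)/\sqrt w$, so its second derivative is negative. By Jensen's inequality, $\|\psi(h_0)\|\le\psi(\|h_0\|)$.

The function $w\mapsto\tau w+\frac q2(\psi(1)/\psi(w))^{2/q}$ has positive second derivative on $(0,\infty)$. By the choice of $\tau$, its minimum is $E_0$, attained at $w=1$. Adding the two bounds gives

$$
E\ge E_0-C\eta^2+\tau\eta\,\|\Pi(h_1,\dots,h_k)\|_* .\tag{5}
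$$

**Step 2: near equality.** Since $E\approx E_0$, every inequality in Step 1 has negligible slack. In particular $\|h_0\|\approx1$ and $\|\psi(h_0)\|\approx\psi(1)$. Strict concavity and quadratic growth give, for all real $w$,

$$
\psi(1)^2+\psi(1)\psi'(1)(w^2-1)-\psi(w)^2\ge c\,(|w|-1)^2 .
$$

Averaging over the entries of $h_0$ shows that $h_0\approx s$, where $s\in\{\pm1\}^N$ is its sign vector.

Near equality in the two arithmetic-geometric mean inequalities, together with $\|h_0\|\le\|V_2\|\|\psi_1(u)\|$ and $\|\psi_1(u)\|\le\|u\|\le\|V_1\|/\tau$, gives

$$
\|V_2\|\approx\sqrt\tau,\qquad \|u\|\approx\|\psi_1(u)\|\approx1/\sqrt\tau,\qquad \|V_l\|\approx1\quad(l\ge3).
$$

Following the chain of norms from $\psi(h_0)$ to $f(x_0)$, we also get $\|g_l(x_0)\|\approx\|\psi_l(g_l(x_0))\|\approx\psi(1)$ for $3\le l<L$.

For any operator $V$ and unit vector $w$, we have $\|V-Vw\,(w,\cdot)\|^2=\|V\|^2-\|Vw\|^2$. Therefore

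$$
V_2\approx h_0\frac{(\psi_1(u),\cdot)}{\|\psi_1(u)\|^2},\qquad V_3\approx g_3(x_0)\frac{(\psi(h_0),\cdot)}{\|\psi(h_0)\|^2}.\tag{6}
$$

**Step 3: the outputs.** For all vectors $v,w$ and real $z$,

$$
\|\psi_l(v+zw)-\psi_l(v)-zw\psi_l'(v)\|^2\le C(1+z^4)\big(\|w\|^2-\|\psi_l(w)\|^2\big),\tag{7}
$$

where products are entrywise. By scaling, it suffices to check this for scalars and $R_l=1$. There the Taylor remainder is at most $\min(|zw|,z^2w^2)$, while $w^2-\psi(w)^2\ge c\min(w^2,w^4)$.

Since $g_1(x_{iz})=v_i+zu$, Eqs. (6) and (7) give

$$
g_2(x_{iz})\approx h_i+\alpha_izs,\qquad \alpha_i=\frac{(\psi_1(u),\,u\psi_1'(v_i))}{\|\psi_1(u)\|^2}.\tag{8}
$$

Here $0\le\alpha_i\le\|u\|/\|\psi_1(u)\|\approx1$, so we may clip $\alpha_i$ to $[0,1]$.

For any training input $x$, Eq. (6) gives $g_3(x)\approx\vartheta\,g_3(x_0)$, where $\vartheta=(s,\psi(g_2(x)))/\psi(1)$ and $|\vartheta|\le2$. By (7) with $v=0$, we have $\psi_l(\vartheta g_l(x_0))\approx\vartheta\psi_l(g_l(x_0))$ for $3\le l<L$. Induction over the layers gives $f(x)\approx\vartheta f(x_0)$. With $\rho_i=sh_i$, we conclude that

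$$
\overline{\psi(\rho_i+\alpha_iz)}\approx y_{iz}.\tag{9}
$$

**Step 4: the neurons take binary values.** Let $\beta_\alpha(w)=\psi(w+\alpha)-\psi(w-\alpha)$. This function is even, decreases in $|w|$, increases in $\alpha$, and is at most $2\alpha$. Also $\beta_1(0)>1.49$.

Fix $i$, and write $\rho$ and $\alpha$ for $\rho_i$ and $\alpha_i$. Taking differences in (9) at $z=-b\pm1$ and at $z=b\pm1$ gives

$$
\overline{\beta_\alpha(\rho-\alpha b)}\approx p_i\beta_1(0),\qquad \overline{\beta_\alpha(\rho+\alpha b)}\approx(1-p_i)\beta_1(0).\tag{10}
$$

The left sides sum to at most $4\alpha$, so $\alpha\ge1/3$. Then $\beta_\alpha(|\rho|+\alpha b)\le\beta_1(b/3)$ is negligible, and adding the two relations gives $\overline{\beta_\alpha(|\rho|-\alpha b)}\approx\beta_1(0)$.

Since $\beta_\alpha(w)\le\min(\beta_\alpha(0),\beta_1(w))$ and $\beta_1''(0)<0$, we have

$$
\beta_1(0)-\beta_\alpha(w)\ge c\,\big(1-\alpha+\min(1,w^2)\big).
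$$

It follows that $\alpha\approx1$ and that $\overline{\min(1,(|\rho|-b)^2)}$ is negligible.

Assign neuron $j$ the type with entries $\zeta_{ji}=\operatorname{sign}(\rho_i)_j$, and let $\hat\pi$ be the empirical law of the types. By Markov's inequality and (8), all but a negligible fraction of neurons are *good*, in the following sense. Their pre-activation vector is negligibly close to $s_jH^{\zeta_j}$, and every $(\rho_i)_j$ is negligibly close to $b\zeta_{ji}$. Hence $D_{\hat\pi}$ is negligible, and (10) gives $\hat\pi(\zeta_i=1)\approx p_i$.

**Step 5: the nuclear norm.** The columns of $\Pi(h_1,\dots,h_k)$ have the form $h_i-c_ih_0$. Set the rows of bad neurons to zero and divide each good row $j$ by $(h_0)_j$. Then center each column over the good neurons, which removes the constants $c_i$.

These operations increase the nuclear norm by a factor of at most $1$ plus a negligible amount. The resulting matrix is negligibly close to the centered version of $(b\zeta_{ji})$, whose nuclear norm is $b\,\mathcal N(\hat\pi)$. Substituting into (5) proves (b).

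### S2.3 A Trial State and the Proof of (c)

We shift the prior to a network built by cloning a few neurons, as in [7]. In this subsection the operators $V_l$ are unprojected.

Assign types to the $N$ second-layer neurons so that each atom of $\pi$ has the correct frequency up to $1/N$. Let $Z_i\in\{\pm1\}^N$ list their $i$th coordinates, and define a linear map $M$ by $Me_0=\mathbf 1$ and $Me_i=\eta bZ_i$. Separating the means of the $Z_i$ gives

$$
\|M\|_*\le\sqrt{1+\eta^2b^2k}+\eta b\big(\mathcal N(\pi)+n^CN^{-1/2}\big).\tag{11}
$$

Use a singular value decomposition to write $\tau M=V_2V_1$ with $\|V_1\|^2=\|V_2\|^2=\tau\|M\|_*$. For the intermediate orthonormal vectors, take normalized indicators of $d$ disjoint blocks of size $\lfloor N/d\rfloor$. Their entries are at most $\sqrt{2d}$. Put $V_l=\mathbf 1(\mathbf 1,\cdot)$ for $3\le l<L$ and $V_L=(\mathbf 1,\cdot)$. The corresponding weights $\theta_*$ satisfy

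$$
\tfrac12|\theta_*|^2=N\Lambda\big(\tau\|M\|_*+q/2\big).
$$

Let $g_l^*$ be the signals of this network when every $\psi_l$ with $l\ne2$ is replaced by the identity. On the training set, $g_2^*$ consists exactly of the assigned patterns, and $|g_L^*-y_\mu|\le Ck/N$. All entries of the $g_l^*$ are at most $n^C/\eta$.

Now take $\theta=\theta_*+G$ with $G\sim\gamma$, and restore the activations. The operators of $\theta_*$ have bounded norm, and $|\psi_l(w)-w|\le|w|^3/R^2$ for $l\ne2$. The Gaussian part of any $V_l$, applied to a vector $w$ determined by the lower layers, has mean square norm at most $\|w\|^2/\Lambda$. Induction over the layers therefore gives

$$
\mathbb E\|g_l(x_\mu)-g_l^*(x_\mu)\|^2\le n^C\eta^{18}.
$$

By Markov's inequality, with probability at least $1/2$ we have $D_\pi\le\delta$ and the loss term of $E$ is at most $\eta^2$. With probability at least $3/4$ we have $\theta_*\cdot G\le2|\theta_*|$. The density of $\gamma$ relative to the law of $\theta_*+G$ is $\exp(-\frac12|\theta_*|^2-\theta_*\cdot G)$. Hence

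$$
\mathcal Z(D_\pi\le\delta)\ge\tfrac14\exp\big(-N\Lambda\eta^2-\tfrac12|\theta_*|^2-2|\theta_*|\big).
$$

Together with (11), this proves (c). ∎
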